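# Limits on the voltage dependence of Na⁺ channel reopening in reversible models of inactivation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Na⁺ channel inactivates from the open state during a depolarization, yet it seldom reopens while recovering at a hyperpolarized potential. Vaccaro derived the Hodgkin–Huxley form of the current from a coupled model in which the reopening rate is approximately zero. We determine how far reopening can be suppressed in a finite master equation that obeys microscopic reversibility.

Let $p$ be the probability that the open state reaches the inactivated state before deactivating, and $r$ the probability of the reverse passage. Suppose that $p,r\ge\theta$ at one potential, that the transition states differ in gating charge by at most $z$, and that every self-avoiding route between the two states that avoids deactivation has at most $n$ stages. After a step $\Delta V$, $\sqrt{pr}$ is at least an explicit function $F_n$ of $\theta$ and $K=\exp(ze_0|\Delta V|/k_BT)$, and $r\ge F_n/2$. A single voltage sensor coupled to $n$ voltage-independent stages attains $p=r=F_n$. Whatever the number of states or stages, $r\ge\frac12\,\mathrm{sech}(\sqrt K\,\mathrm{arcsech}\,\theta)$, which is optimal within a factor of two.

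## INTRODUCTION

Hodgkin and Huxley represented the Na⁺ conductance by activation and inactivation gates that move independently [1]. Gating currents [2] and single channel records [3] later showed that the two processes are coupled. One consequence is that the channel takes different routes into and out of inactivation. A strong depolarization opens the channel and then inactivates it, whereas after repolarization the voltage sensors return first and almost no current flows during recovery [4].

Vaccaro [5] coupled one activation sensor to a two-stage inactivation process and reduced the resulting six state master equation to four states. With the rate $\sigma_2$ from the inactivated state to the open state taken to be approximately zero, the open probability is close to $m(t)h(t)$ and the recovery rate saturates. The derivation was later extended to two and three sensors [6]. However, $\sigma_2$ is tied to the other rates by microscopic reversibility, as noted in [5], and it cannot vanish unless open-state inactivation also vanishes. This raises the question of how nearly the assumption can be met, and whether further stages or a different network of states would help.

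The gating charge limits the voltage dependence of an equilibrium probability [7]. The probability of taking a particular route can be steeper, because the same charge may act repeatedly. This is the principle of kinetic proofreading [8], for which ladder-shaped networks are well known [9]. The general sensitivity bound of Owen and Horowitz [10] is proportional to the number of perturbed states, and so gives no limit as hidden states are added. The recent bounds of Liang and Bao [11] concern the mean duration of a passage. Rayleigh's monotonicity law [12] is independent of the number of states, but we show below that it does not exclude the complete absence of reopening after a finite voltage step.

In this paper, we consider reversible models in which the two probabilities $p$ and $r$ of the abstract are at least $\theta\in(0,1)$ at one potential. With $z$, $n$ and $K$ as in the abstract, we show that the least possible value of $\sqrt{pr}$ at a second potential is

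$$
F_n(\theta,K)=\frac{1}{T_n(1+K\xi_\theta)},\qquad\text{where }\ T_n(1+\xi_\theta)=\frac1\theta,\quad \xi_\theta>0, \tag{1}
$$

and $T_n$ is the Chebyshev polynomial, $T_n(\cosh s)=\cosh ns$. The infimum of the reopening probability $r$ lies between $F_n/2$ and $F_n$. For two stages, $F_2$ is attained by the six state scheme of [5] with suitable rates. If the number of stages is unrestricted, the limit is

$$
F_\infty(\theta,K)=\mathrm{sech}\big(\sqrt K\,\mathrm{arcsech}\,\theta\big). \tag{2}
$$

The proof uses the electrical description of reversible kinetics [12] and two earlier ideas. The ratio of two positive solutions is used as in the construction of optimal Hardy inequalities [13], and a flow is resolved into paths and estimated by convexity, as in Virág's bounds on hitting times [14].

## REVERSIBLE MODELS AND ONE-STAGE INACTIVATION OF A Na CHANNEL

Let $v=e_0V/k_BT$, where $e_0$ is the elementary charge. A model has finitely many states, including an open state $O$, an inactivated state $B$, and a nonempty set $R$ of deactivated states that contains neither. All other states are called intermediate. The allowed transitions form a fixed connected graph, and their rates $k_{ij}(v)$ are positive and continuously differentiable. We make three assumptions on the interval between two distinct potentials $v_0$ and $v_1$.

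**(A1) Reversibility.** There are positive, continuously differentiable weights $\pi_i(v)$ such that

$$
c_{ij}=\pi_ik_{ij}=\pi_jk_{ji}. \tag{3}
$$

We call $c_{ij}$ the conductance of the transition.

**(A2) Charge.** At each potential, the quantities $q_{ij}=d\ln c_{ij}/dv$, for transitions with at least one end outside $R$, lie in an interval of length $z>0$.

**(A3) Stages.** Some path joins $O$ to $B$ without entering $R$, and every such self-avoiding path has at most $n$ transitions.

For exponential rate functions, $q_{ij}$ is the charge displaced at the top of the barrier, up to a term common to all transitions. If the barrier charges lie within the range of the charges of the states, $z$ may therefore be taken to be the total gating charge. Neither exponential rates nor a separation of time scales is required. We write

$$
K=\exp(z|v_1-v_0|). \tag{4}
$$

At a fixed potential, let $p$ be the probability that a channel in $O$ reaches $B$ before $R$, and let $r$ be the probability that a channel in $B$ reaches $O$ before $R$. Subscripts 0 and 1 denote values at $v_0$ and $v_1$. By time reversal, $r$ is also the equilibrium probability that a channel found in $B$ was in $O$ more recently than in $R$. Open-state inactivation at $v_0$ thus corresponds to $p_0$ and $r_0$ near one, and recovery without reopening at $v_1$ corresponds to small $r_1$.

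In the four state model of [5], take $B=B_2$ and $R=\{C_1,B_1\}$. The open state inactivates at rate $\rho_2$ and deactivates at rate $\beta_O$, while $B_2$ reopens at rate $\sigma_2$ and deactivates at rate $\beta_B$. Hence

$$
\frac{p}{1-p}=\frac{\rho_2}{\beta_O}=\frac{c_{OB_2}}{c_{OC_1}},\qquad
\frac{r}{1-r}=\frac{\sigma_2}{\beta_B}=\frac{c_{OB_2}}{c_{B_1B_2}}. \tag{5}
$$

By (A2), each ratio changes by at most a factor $K$, and therefore $r_0\ge\theta$ implies

$$
r_1\ge\frac{\theta}{\theta+K(1-\theta)}=F_1(\theta,K). \tag{6}
$$

In the six state model, a short-lived state $A_2$ lies between $O$ and $B_2$, and its deactivated partner $A_1$ belongs to $R$. As in the reduction of [5], we do not count $A_2$ in the open probability. That reduction also neglects the transitions between $A_1$ and $A_2$. Without them, $A_2$ joins two conductances $c$ and $c'$ in series, which may be replaced by $cc'/(c+c')$ without changing $p$ or $r$. The logarithmic derivative of this conductance is a weighted mean of those of $c$ and $c'$, so Eq. (6) still holds. The second stage can improve on Eq. (6) only if the channel is able to deactivate from the intermediate state.

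## MULTI-STAGE MODELS OF INACTIVATION AND RECOVERY OF A Na CHANNEL

Consider any model that satisfies (A1) to (A3), and stop the channel as soon as it is in $O$, $B$ or $R$. Let $u_i$ and $w_i$ be the probabilities that, starting from $i$, it stops at $O$ and at $B$ respectively. At every intermediate state, both are solutions of

$$
\sum_j c_{ij}(f_j-f_i)=0. \tag{7}
$$

Writing $\Delta f=f_i-f_j$ and counting each transition $\{i,j\}$ once, define

$$
E(f,g)=\sum_{\{i,j\}}c_{ij}\,\Delta f\,\Delta g=\sum_i g_i\sum_j c_{ij}(f_i-f_j). \tag{8}
$$

From Eq. (7) and the boundary values of $u$ and $w$,

$$
G\equiv-E(u,w)=\sum_j c_{Oj}w_j>0,\qquad E(u,u)=\sum_j c_{Oj}(1-u_j).
$$

Conditioning on the first transition from $O$ gives $p\sum_jc_{Oj}=\sum_jc_{Oj}(w_j+pu_j)$. With the corresponding equation at $B$, it follows that

$$
p=\frac{G}{E(u,u)},\qquad r=\frac{G}{E(w,w)}. \tag{9}
$$

Since $R$ can be reached from at least one of $O$ and $B$ without passing through the other, $0<pr<1$.

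The derivatives $du/dv$ and $dw/dv$ vanish on $O$, $B$ and $R$. By Eqs. (7) and (8) they are orthogonal to $u$ and $w$ with respect to $E$. Therefore, for $f,g\in\{u,w\}$,

$$
\frac{d}{dv}E(f,g)=\sum_{\{i,j\}}q_{ij}c_{ij}\,\Delta f\,\Delta g. \tag{10}
$$

Rayleigh's law states that, up to a common factor, the $2\times2$ matrix of $E$ on $u,w$ at $v_1$ lies between the matrix at $v_0$ and $K$ times that matrix, as a quadratic form. If $p_0=r_0=\theta$, the eigenvalues at $v_0$ are proportional to $1\pm\theta$. A multiple of the identity, for which $p=r=0$, is then permitted as soon as $K\ge(1+\theta)/(1-\theta)$. To exclude it, we use the fact that $u$ and $w$ are nonnegative.

Let $f$ and $g$ be linear combinations of $u$ and $w$ with positive coefficients, such that $f_Og_B=e^{2\lambda}f_Bg_O$ with $\lambda>0$. We shall estimate

$$
N=\sum_{\{i,j\}}c_{ij}\max(-\Delta f\,\Delta g,\,0)
$$

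by means of the antisymmetric flow

$$
J_{ij}=c_{ij}(f_ig_j-f_jg_i)=(f_Og_B-f_Bg_O)\,c_{ij}(u_iw_j-u_jw_i). \tag{11}
$$

The functions $f$ and $g$ vanish on the same set of states, which contains $R$. A transition with an end in this set carries no flow and contributes nothing to $N$. By Eq. (7), $\sum_jJ_{ij}=0$ at each intermediate state, and the net flow out of $O$ is

$$
W=G\,(f_Og_B-f_Bg_O)>0.
$$

If $J_{ij}>0$, then $f_i/g_i>f_j/g_j$, so the flow has no directed cycle. It is therefore a sum of positive flows along self-avoiding paths from $O$ to $B$, each following the direction of $J$, with total value $W$. These paths avoid $R$, and by (A3) each has at most $n$ transitions.

For a transition with $f,g>0$ at both ends, put

$$
M=\sqrt{f_if_jg_ig_j},\qquad \mu=\tfrac12\ln\frac{f_ig_j}{f_jg_i},\qquad \nu=\tfrac12\ln\frac{f_ig_i}{f_jg_j},
$$

with the ends ordered so that $\mu\ge0$. Then $J_{ij}=2c_{ij}M\sinh\mu$, and

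$$
-c_{ij}\,\Delta f\,\Delta g=2c_{ij}M(\cosh\mu-\cosh\nu)\le2c_{ij}M(\cosh\mu-1)=J_{ij}\tanh\frac\mu2. \tag{12}
$$

Along each path the values of $\mu$ add up to $\lambda$. As $\tanh$ is concave on $[0,\infty)$ and vanishes at zero, the sum of $\tanh(\mu/2)$ along the path is at most $n\tanh(\lambda/2n)$. Summing over the paths gives

$$
N\le W\,n\tanh\frac{\lambda}{2n}. \tag{13}
$$

To apply Eq. (13), define

$$
\ell=-\tfrac12\ln(pr),\qquad a=\tfrac12\ln(p/r),\qquad\text{so that}\quad \ell+a=-\ln r.
$$

Fix a potential and a number $\kappa$ with $|\kappa|<1$. Set $P=(1-\kappa)p$ and $S=(1+\kappa)r$, define $\lambda>0$ by $\cosh\lambda=(PS)^{-1/2}$, and choose

$$
f=e^{\lambda/2}\sqrt P\,u+e^{-\lambda/2}\sqrt S\,w,\qquad
g=e^{-\lambda/2}\sqrt P\,u+e^{\lambda/2}\sqrt S\,w. \tag{14}
$$

Then $f_Og_B=e^{2\lambda}f_Bg_O$, $W=2G\tanh\lambda$, and

$$
\Delta f\,\Delta g=P(\Delta u)^2+2\,\Delta u\,\Delta w+S(\Delta w)^2.
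$$

From Eq. (9), $E(f,g)=(1-\kappa)G-2G+(1+\kappa)G=0$. The positive terms $c_{ij}\Delta f\Delta g$ therefore add up to $N$, and the negative terms to $-N$. Also from Eq. (9),

$$
\ell+\kappa a=\frac{1-\kappa}2\ln E(u,u)+\frac{1+\kappa}2\ln E(w,w)-\ln G,
$$

and Eq. (10) gives

$$
\frac{d\ell}{dv}+\kappa\frac{da}{dv}=\frac1{2G}\sum_{\{i,j\}}q_{ij}c_{ij}\,\Delta f\,\Delta g. \tag{15}
$$

The sum is $N$ times the difference of two weighted means of the $q_{ij}$, so by (A2) its magnitude is at most $zN$. Define functions $H$ and $D$ by

$$
H(\ln\cosh\lambda)=n\tanh\frac{\lambda}{2n}\,\tanh\lambda,\qquad D(\kappa)=-\tfrac12\ln(1-\kappa^2).
$$

Since $\ln\cosh\lambda=\ell+D(\kappa)$, Eqs. (13) and (15) show that, at every potential and for every $|\kappa|<1$,

$$
\left|\frac{d\ell}{dv}+\kappa\frac{da}{dv}\right|\le z\,H\big(\ell+D(\kappa)\big). \tag{16}
$$

First take $\kappa=0$, and define $L>0$ and $\xi>0$ by

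$$
\frac1{\sqrt{pr}}=\cosh L=T_n(1+\xi),\qquad \xi=\cosh(L/n)-1. \tag{17}
$$

In circuit theory $L$ is called the image attenuation, and for a uniform cable it is the electrotonic length [15]. Eq. (16) becomes $|dL/dv|\le zn\tanh(L/2n)\le zL/2$, and $d\ln\xi/dL=1/[n\tanh(L/2n)]$. Integration from $v_0$ to $v_1$ proves the first result.

**Theorem 1.** *Under (A1) to (A3),*

$$
\left|\frac{d\ln\xi}{dv}\right|\le z,\qquad \left|\frac{d\ln L}{dv}\right|\le\frac z2. \tag{18}
$$

*If $\sqrt{p_0r_0}\ge\theta>0$, then $\sqrt{p_1r_1}\ge F_n(\theta,K)$.*

We may also write $F_n=\mathrm{sech}\big[2n\,\mathrm{arcsinh}\big(\sqrt K\sinh(L_\theta/2n)\big)\big]$, where $L_\theta=\mathrm{arcsech}\,\theta$. As $\mathrm{arcsinh}$ is concave on $[0,\infty)$ and $K>1$,

$$
F_n\ge F_\infty,\qquad \lim_{n\to\infty}F_n=F_\infty. \tag{19}
$$

Theorem 1 leaves open the possibility that $r$ becomes much smaller than $F_n$ while $p$ stays larger. This is excluded by allowing $\kappa$ in Eq. (16) to vary with the potential. The derivative

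$$
H'(\ln\cosh\lambda)=\frac12\,\mathrm{sech}^2\frac{\lambda}{2n}+\frac{2n\tanh(\lambda/2n)}{\lambda}\cdot\frac{\lambda}{\sinh2\lambda}
$$

is positive and decreasing in $\lambda$, so $H$ is increasing and concave on $(0,\infty)$.

Assume that $\sqrt{p_0r_0}\ge\theta$. Let $t=z|v-v_0|$ run from $0$ to $\tau=\ln K$, with a dot denoting $d/dt$, and put

$$
y(t)=\ln T_n(1+e^t\xi_\theta),\qquad \kappa(t)=\frac{H(y(t))}{H(y(\tau))}.
$$

Then $y(0)=-\ln\theta\ge\ell(0)$, and the expression for $d\ln\xi/dL$ gives $\dot y=H(y)$. Hence $\dot\kappa=H'(y)\kappa$, and $\kappa$ increases strictly from a positive value to $\kappa(\tau)=1$. For $t<\tau$, Eq. (16) and the concavity of $H$ give

$$
\dot\ell+\kappa\dot a\le H(y)+H'(y)\,[\ell-y+D(\kappa)].
$$

The function $\Phi=(\ell-y)/\kappa+a$ therefore satisfies

$$
\dot\Phi=\frac{\dot\ell+\kappa\dot a-H(y)-H'(y)(\ell-y)}{\kappa}\le\frac{D(\kappa)}{\kappa^2}\,\dot\kappa,
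$$

and so

$$
\Phi(\tau)-\Phi(0)\le\int_0^1\frac{D(\kappa)}{\kappa^2}\,d\kappa=\sum_{j=1}^\infty\frac1{2j(2j-1)}=\ln2. \tag{20}
$$

At the final potential, $\Phi(\tau)=\ln(F_n/r_1)$. Since $\ell(0)\le y(0)$ and $\kappa(0)<1$, we also have $\Phi(0)\le\ell(0)-y(0)+a(0)=\ln(\theta/r_0)$. Substitution in Eq. (20) proves the bound on reopening.

**Theorem 2.** *Under (A1) to (A3), if $\sqrt{p_0r_0}\ge\theta>0$, then $r_1\ge(r_0/2\theta)F_n(\theta,K)$. In particular, if $p_0,r_0\ge\theta$,*

$$
r_1\ \ge\ \tfrac12F_n(\theta,K)\ \ge\ \tfrac12\,\mathrm{sech}\big(\sqrt K\,\mathrm{arcsech}\,\theta\big). \tag{21}
$$

The last expression does not depend on the number of states or on how they are connected.

## OPTIMAL COUPLING OF A SINGLE VOLTAGE SENSOR TO INACTIVATION

Let $v_1<v_0$. Consider activated states $X_0=O,X_1,\dots,X_n=B$ and deactivated states $Y_0,\dots,Y_n$, which form $R$ (see Fig. 1). Choose any positive constants $s_j$ and $s_j'$. Put $\varepsilon_0=\varepsilon_n=1$ and $\varepsilon_j=2$ otherwise, and let $\xi(v)=\xi_\theta\exp[z(v_0-v)]$. The rate functions are

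$$
\begin{aligned}
k(X_j\to X_{j\pm1})&=s_j, & k(X_j\to Y_j)&=\varepsilon_j s_j\,\xi(v),\\
k(Y_j\to Y_{j\pm1})&=s_j', & k(Y_j\to X_j)&=\varepsilon_j s_j'.
\end{aligned} \tag{22}
$$

Only the sensor transitions depend on voltage. With weights $\pi(X_j)=1/s_j$ and $\pi(Y_j)=\xi/s_j'$, the conductances are $1$ along the upper row, $\xi$ along the lower row, and $\varepsilon_j\xi$ between the rows. Thus (A1) to (A3) hold, and the total gating charge is exactly $z$.

If $h_j$ is the probability of reaching $O$ from $X_j$ before deactivation, then $h_0=1$ and

$$
h_{n-1}=(1+\xi)h_n,\qquad h_{j-1}+h_{j+1}=2(1+\xi)h_j\quad(0<j<n).
$$

This is the Chebyshev recurrence, so $h_j=T_{n-j}(1+\xi)\,h_n$. By symmetry,

$$
p(v)=r(v)=\frac1{T_n(1+\xi(v))}. \tag{23}
$$

Hence $p_0=r_0=\theta$ and $p_1=r_1=F_n$. Together with Theorems 1 and 2 and Eq. (19), this proves the following.

**Theorem 3.** *Fix $z>0$, $v_1<v_0$, $n\ge1$ and $0<\theta<1$. Among models that satisfy (A1) to (A3) and have $p_0,r_0\ge\theta$,*

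$$
\min\sqrt{p_1r_1}=F_n(\theta,K),\qquad \tfrac12F_n(\theta,K)\le\inf r_1\le F_n(\theta,K). \tag{24}
$$

*If $n$ is unrestricted, the same statements hold with $F_\infty$ in place of $F_n$ and with the minimum replaced by an infimum.*

For $n=2$, Eq. (22) is the six state scheme of [5]. In its notation, the rates satisfy

$$
\beta_2=\gamma_2,\qquad \frac{\beta_O}{\alpha_2}=\frac{\beta_A}{2\beta_2}=\frac{\beta_B}{\delta_2}=\xi,\qquad\text{and}\qquad r=\frac1{1+4\xi+2\xi^2}. \tag{25}
$$

The rate-limiting conditions $\beta_j\gg\delta_j$ and $\gamma_j\gg\alpha_j$ of [5] hold when $s_1$ and $s_1'$ are large. The improvement over Eq. (6) comes from the rate $\beta_A$ at which $A_2$ deactivates. In the examples of Table 1, the second stage saves about two thirds of the charge that any number of stages could save.

Some features of the optimum are forced. If $|d\ln\xi/dv|=z$ at one potential, then equality holds in Eq. (13) for $\kappa=0$. Every path of the flow must then have $n$ transitions, each with $\mu=L/n$ and $\nu=0$. Thus $fg$ is constant along the path, and Eq. (14) gives $p=r$. Equality in the estimate of Eq. (15) also requires all transitions of the path to have the same $q_{ij}$.

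Unequal values $p_0,r_0\in(0,1)$ may be obtained from the model with $\theta=\max(p_0,r_0)$. Increasing the conductance between $O$ and $Y_0$ by a constant factor lowers $p$ and leaves $r$ unchanged. Doing so between $B$ and $Y_n$ lowers $r$ and leaves $p$ unchanged. Either probability can be lowered to any positive value at $v_0$, and $r_1\le F_n(\theta,K)$ still holds. In view of Theorem 2, for every fixed $p_0,r_0\in(0,1)$ and large $K$, the infimum of $r_1$ is of order $K^{-n}$ for fixed $n$. For unrestricted $n$, its negative logarithm is of order $\sqrt K$.

The constant $\frac12$ in Eq. (21) cannot be raised above $\frac34$. Take one intermediate state $A$, with $c_{OA}=2$ and $c_{AB}=1$. Join $A$ and $B$ to a single deactivated state by conductances $bK$ and $bK/(3+b)$, where $b>0$ and $K=\exp[z(v_0-v)]$. Then

$$
\frac1p=1+bK,\qquad \frac1r=1+\frac{bK}2+\frac{bK(3+bK)}{2(3+b)}.
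$$

Here $p_0=r_0=\theta=1/(1+b)$ and $4\xi_\theta+2\xi_\theta^2=b$. Letting $K\to\infty$ and then $b\to0$ gives $r_1/F_2\to\frac34$.

Finally, no positive bound independent of $n$ is possible without the condition on $p_0$, or without reversibility. Both facts follow from majority voting [16]. Let $\bar v=(v_0+v_1)/2$, and attach to $B$ a binary tree of odd depth $m$. A state at depth $j<m$ is joined to its first child by conductance $\Lambda^j\exp[z(v-\bar v)]$, and to its second child by $\Lambda^j$. Each leaf is joined by conductance $\Lambda^m$ to $O$ if most steps leading to it were to a first child, and otherwise to a deactivated state $C$. With all weights equal to one, (A1) and (A2) hold.

Each step within the tree is towards $B$ with probability at most $1/\Lambda$. As $\Lambda\to\infty$, $r$ therefore tends to the probability of a majority of successes in $m$ independent trials, each with success probability $1/(1+\exp[-z(v-\bar v)])$. This success probability exceeds $\frac12$ at $v_0$ and is below $\frac12$ at $v_1$. Choosing $m$ and then $\Lambda$ large makes $r_0$ arbitrarily close to one and $r_1$ arbitrarily close to zero. By Theorem 2, $p_0$ must then be small.

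If reversibility is abandoned, keep only the steps directed away from $B$. Add a second such tree leading from $O$ to $B$ or $C$, and a transition from $C$ to $O$. Every rate is still constant or proportional to $e^{zv}$. Both $p$ and $r$ now equal the majority probability, and both fall from nearly one to nearly zero.

## CONCLUSION

The derivation of the Hodgkin–Huxley current from a coupled model in [5] assumes that an inactivated channel rarely reopens. In a reversible model with $p,r\ge\theta$ at a depolarized potential, the accuracy of this assumption at another potential is limited by the gating charge. With at most $n$ stages, a single sensor coupled to a ladder minimizes $pr$ exactly, and no model improves on its reopening probability by more than a factor of two. Further stages allow a double exponential decrease with voltage, but the reopening probability remains above $F_\infty/2$.

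Eq. (18) may also be used as a test that does not require the kinetic scheme to be known. If $p$ and $r$ are determined at two potentials, every reversible model of those values has

$$
z\ \ge\ \frac{2k_BT}{e_0|V_1-V_0|}\left|\ln\frac{\mathrm{arcsech}\sqrt{p_1r_1}}{\mathrm{arcsech}\sqrt{p_0r_0}}\right|, \tag{26}
$$

and by Theorem 3 the constant 2 cannot be increased.

The bounds are most informative for one sensor or a narrow range of potentials. For the full charge of a Na⁺ channel and a large step, $F_\infty$ is negligible. They concern the probability of reopening rather than the time course of the current. The best universal constant in Eq. (21), which lies between $\frac12$ and $\frac34$, has not been determined.

## References

[1] A. L. Hodgkin and A. F. Huxley, J. Physiol. **117**, 500 (1952).

[2] C. M. Armstrong and F. Bezanilla, J. Gen. Physiol. **70**, 567 (1977).

[3] R. W. Aldrich, D. P. Corey and C. F. Stevens, Nature **306**, 436 (1983).

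[4] C.-C. Kuo and B. P. Bean, Neuron **12**, 819 (1994).

[5] S. R. Vaccaro, arXiv:1503.05474 (2015).

[6] S. R. Vaccaro, arXiv:1601.06730 (2016); arXiv:1804.07285 (2018).

[7] D. Sigg and F. Bezanilla, J. Gen. Physiol. **109**, 27 (1997).

[8] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **71**, 4135 (1974).

[9] A. Murugan, D. A. Huse and S. Leibler, Proc. Natl. Acad. Sci. USA **109**, 12034 (2012); Phys. Rev. X **4**, 021016 (2014).

[10] J. A. Owen and J. M. Horowitz, Nat. Commun. **14**, 1280 (2023); arXiv:2112.07777.

[11] S. Liang and R. Bao, arXiv:2608.06368 (2026).

[12] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks* (Mathematical Association of America, 1984).

[13] B. Devyver, M. Fraas and Y. Pinchover, J. Funct. Anal. **266**, 4422 (2014); M. Keller, Y. Pinchover and F. Pogorzelski, Commun. Math. Phys. **358**, 767 (2018).

[14] B. Virág, Probab. Theory Relat. Fields **124**, 50 (2002); arXiv:math/0102200.

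[15] W. Rall, Biophys. J. **9**, 1483 (1969).

[16] J. von Neumann, in *Automata Studies*, edited by C. E. Shannon and J. McCarthy (Princeton University Press, 1956).

---

$$
\begin{array}{ccccccc}
O=X_0&\rightleftharpoons&X_1&\rightleftharpoons&\cdots&\rightleftharpoons&X_n=B\\
\updownarrow&&\updownarrow&&&&\updownarrow\\
Y_0&\rightleftharpoons&Y_1&\rightleftharpoons&\cdots&\rightleftharpoons&Y_n
\end{array}
$$

**Figure 1.** One voltage sensor (vertical transitions) coupled to $n$ voltage-independent stages of inactivation (horizontal transitions). The rates in Eq. (22) attain the bound $F_n$ of Theorem 1.

| Final value of $\sqrt{pr}$ | $n=1$ | $n=2$ | $n=3$ | $n\to\infty$ |
|---|---|---|---|---|
| $10^{-3}$ | 9.10 | 6.66 | 6.09 | 5.58 |
| $10^{-6}$ | 16.01 | 10.16 | 8.54 | 6.87 |

**Table 1.** The least value of $z|v_1-v_0|$ with which a reversible model of at most $n$ stages can reduce $\sqrt{pr}$ from 0.9 to the stated value, from Eqs. (1) and (2). For a 100 mV step and $k_BT/e_0=25$ mV, the least charge $z$ is one quarter of each entry.
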